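\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\par\nobreak\smallskip}

\begin{document}
\title{Integral geometry on arbitrary manifolds:\\ where the curse of search-subspace dimensionality ends}
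\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\let\thefootnote\relax\footnotetext{Keywords: Cauchy-Crofton formula, concentration of kinematic measure, manifold MCMC, spectral gap, Busemann-Straus-Grinberg inequality, Monge-Amp\`ere equation}}

\begin{abstract}
We prove a concentration theorem for the Cauchy-Crofton formula that applies to any submanifold $\M$ of the sphere of finite geometric degree, with no assumption on curvature, codimension or connectedness. Let $R$ be one plus the logarithm of the ratio of the degree to the normalized volume. The volume of a random $d$-dimensional section of $\M$ concentrates at its mean once $d\gg R^2$. The Gibbs sampler that moves along such sections has spectral gap close to $1$ once $d\gg(R+\log\dim\M)^2$. The power $R^2$ is optimal in both statements.

For algebraic manifolds we obtain sharp constants by reweighting the sections with the solution of a Monge-Amp\`ere equation. This extends the Busemann-Straus-Grinberg inequality from linear spaces to every real or complex projective variety. In particular, on every complex variety, sampling along random curve sections has spectral gap greater than $1/2$.
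\end{abstract}

\section{Introduction}

Distributions supported on a manifold appear whenever a model is conditioned on exact constraints. Examples come from goodness-of-fit testing \cite{DHS}, free energy computations \cite{LRS}, and random matrices with prescribed eigenvalues \cite{ME}. The manifold usually has a large dimension $m$. It may also have narrow necks and many components, which trap a Markov chain that takes small steps.

Imagine instead that we cut the manifold $\M\subset\Sp^n$ with a random great subsphere $S$, the search-subspace, and sample from the section $\M\cap S$. We write $d$ for the dimension of the section, so $S$ has dimension $d+k$ if $\M$ has codimension $k$. By the Cauchy-Crofton formula, the volume measure of the section is an unbiased copy of the volume measure of $\M$. Mangoubi and Edelman \cite{ME} based sampling algorithms on this fact and identified a dilemma. To meet a rare event one needs a large $d$. Yet already for a small sphere, the relative variance of the intersection volume can be exponential in $d$. They called this the curse of search-subspace dimensionality, and removed it for collections of spheres by reweighting with the Chern-Gauss-Bonnet curvature. Their paper leaves open how large the variance is on a general manifold, and how fast such a sampler converges.

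We will see that one number controls both. Let $s$ be the largest number of points in which a subspace of complementary dimension meets $\M$ transversally. Let $v$ be the average number of such points, which is the normalized volume of $\M$, and put $R=1+\log(s/v)$. In Section \ref{sec:conc} we prove that for $d\geq CR$,
\[
\frac{\E[\Vol(\M\cap S)^2]}{(\E[\Vol(\M\cap S)])^2}\leq\exp\Big(CR^2\Big(\frac1d-\frac1m\Big)\Big),
\]
where $C$ is a universal constant. When $R$ is proportional to $d$ this permits exponential growth of the kind seen in \cite{ME}. When $d\gg R^2$ the relative variance is small, however large $m$ and $n$ are. In Section \ref{sec:gap} we prove that the associated Gibbs sampler has spectral gap at least
\[
1-C\,\frac{(R+\log(m/d))^2}{d}.
\]
Thus, if $s/v$ is polynomial in $m$, sections of dimension $O(\log^2m)$ give a bounded relaxation time. Both results allow a target density. In Part II we show that $R^2$ cannot be improved, and we bound the degree for eigenvalue constraints.

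The closest earlier result is the sampling theorem of Klartag and Regev \cite{KR}. It treats subsets of the sphere itself, that is, codimension zero, and there it also gives exponential tails. We borrow their plan of cutting by one hyperplane at a time. Their estimate for one hyperplane uses spherical harmonics and hypercontractivity, which a general manifold lacks. We use instead the projective invariance of the degree. Breiding and Marigliano \cite{BM} bound the variance for zero-dimensional sections of algebraic manifolds. For convex bodies, Lotz and Tropp \cite{LT} find phase transitions in the expected values of integral geometry, and Kook and Vempala \cite{KV} bound the gap of hit-and-run through the Poincar\'e constant. Our manifolds need not satisfy any Poincar\'e inequality.

Mangoubi and Edelman also suggested that a suitable elliptic equation might produce weights whose total on each section is controlled by topology. In Section \ref{sec:alg} we construct such weights on algebraic manifolds from the complex Monge-Amp\`ere equation. They give the sharp inequality
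\[
\E\Big[\Big(\int_{\M\cap S}f\Big)^{m+1}\Big]\leq s^{m-d}\Big(\int_\M f^{\frac{m+1}{d+1}}\Big)^{d+1}
\]
on every real or complex projective variety of degree $s$. For a real linear space this is the inequality of Busemann-Straus \cite{BS} and Grinberg \cite{Gri}, extended to Borel sets by Gardner \cite{Gar}. It is a form of the sharp $k$-plane transform inequality \cite{Dro,Rub}. The polynomial method gives related estimates for algebraic families, with constants depending on the dimension \cite{Guth,Gre}. To our knowledge the sharp inequality is new for nonlinear varieties. The exact constant matters: it shows that no complex variety has a smaller spectral gap than a linear space.

Our convergence rates count Gibbs iterations, with exact sampling on each section. We do not bound the cost of that lower-dimensional step.

\part{Theoretical results and discussion}

\section{Integral geometry preliminaries}

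The letters $c,C$ and the constants in $O(\cdot)$ are universal, except in Section \ref{sec:alg}. Matrices carry the Hilbert-Schmidt inner product and norm.

\subsection{Kinematic measure and degree}

Let $\M\subset\Sp^n$ be a smooth $m$-dimensional submanifold, not necessarily closed or connected. Let $g_m,g_{m-1},\dots,g_{d+1}$ be independent standard Gaussian vectors in $\R^{n+1}$. The great subsphere $S$ orthogonal to all of them is distributed according to the kinematic (Haar) measure. Put
\[
\M_m=\M,\qquad \M_{j-1}=\M_j\cap g_j^\perp,\qquad\text{so that }\M_d=\M\cap S .
\]
We always retain only the transversal points of an intersection, so $\M_j$ is a $j$-dimensional manifold or is empty. Let $\mathcal F_j$ be the $\sigma$-field generated by $g_m,\dots,g_{j+1}$. We normalize volume by $\vol_j=2\Vol_j/\Vol(\Sp^j)$.

\begin{defn}(Geometric degree)
The geometric degree of $\M$ is the supremum of the number of transversal intersection points of $\M$ with a great subsphere of codimension $m$.
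\end{defn}

The geometric degree of $\M_j$ is at most that of $\M$. It is unchanged by the maps $y\mapsto Ay/|Ay|$, $A\in\mathrm{GL}(n+1)$, since these permute the great subspheres.

\subsection{The Cauchy-Crofton formula}

For $x\in\M$ we define a law $\PP_x$ on search-subspaces through $x$. Successively for $j=m,\dots,d+1$, draw $g_j$ from the standard Gaussian distribution on $x^\perp$, reweighted by the length of its projection on $T_x\M_j$. Concretely, that length is drawn from $\chi_{j+1}$ instead of $\chi_j$. By symmetry, $T_x(\M\cap S)$ is a uniformly distributed $d$-plane in $T_x\M$ under $\PP_x$.

\begin{lem}(Cauchy-Crofton formula)\label{lem:crofton}
For measurable $\Phi\geq0$ and $g=(g_m,\dots,g_{d+1})$,
\[
\E\int_{\M\cap S}\Phi(x,g)\dd\vol_d(x)=\int_\M\E_x[\Phi(x,g)]\dd\vol_m(x).
\]
\end{lem}

For one hyperplane this is the weighted Rice formula \cite[Ch.~6]{AW} for the field $\ip{g_m}{x}$, and the general case follows by iteration. Taking $d=0$ and $\Phi=1$ shows that $\vol_m(\M)$ is at most the geometric degree.

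\subsection{The Gibbs sampler}\label{sec:gibbs}

Suppose that $\M$ has geometric degree at most $s<\infty$. Let $f:\M\to[0,1]$ be measurable with positive integral, and set
\[
v=\int_\M f\dd\vol_m,\qquad \dd\mu=\frac{f\dd\vol_m}{v},\qquad R=1+\log\frac sv\geq1 .
\]
Define $v_j,\mu_j,R_j$ in the same way from $\M_j$, with the same $f$ and $s$. From now on $1\leq d<m$.

\begin{alg}(Cauchy-Crofton Gibbs sampler)\label{alg}
Given the current point $x\in\M$:
\begin{enumerate}
\item Draw a search-subspace $S$ through $x$ from $\PP_x$.
\item Draw the next point from the density proportional to $f\dd\vol_d$ on $\M\cap S$.
\end{enumerate}
\end{alg}

Step 2 uses the angle-independent weights of \cite{ME}. Unlike their algorithm, this version has no step length, and it uses the angle of intersection when drawing $S$. This makes it exactly reversible, as we now check.

Let $\PP^*$ be the joint law of $x\sim\mu$ and $g\sim\PP_x$. By Lemma \ref{lem:crofton}, $\PP^*$ has density $v_j/v$ on $\mathcal F_j$ with respect to the Gaussian law, and the conditional law of $x$ given $\mathcal F_j$ is $\mu_j$. Hence Algorithm \ref{alg} alternates between the two conditional laws of $\PP^*$. It is therefore reversible for $\mu$, its transition operator is positive semidefinite, and its spectral gap satisfies
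\begin{equation}\label{eq:gapdef}
1-\mathrm{gap}=\sup\big\{\E^*[\mu_d(\varphi)^2]:\ \mu(\varphi)=0,\ \mu(\varphi^2)=1\big\}.
\end{equation}

\section{Concentration of kinematic measure via projective invariance}\label{sec:conc}

\begin{thm}(Concentration of kinematic measure)\label{th:conc}
There is a universal constant $C$ such that, for all $\M$ and $f$ as above and all $d\geq CR$,
\[
\Var\Big(\frac1v\int_{\M\cap S}f\dd\vol_d\Big)\leq\exp\Big(CR^2\Big(\frac1d-\frac1m\Big)\Big)-1 .
\]
\end{thm}

\begin{cor}\label{cor:one}
Draw a single $S$ from the kinematic measure, and then a point from $\mu_d$ (any point if $v_d=0$). The law of this point is within total variation distance $CR/\sqrt d$ of $\mu$.
\end{cor}

We first show that the degree forces $\mu$ to be spread out. We then treat one hyperplane, and finally iterate.

\subsection{What the degree says about the manifold}

For $y\in\M$ let $P_y$ be the orthogonal projection of $\R^{n+1}$ on $T_y\M$, and put
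\[
Q_y=\tfrac1mP_y-yy^{T}.
\]
The next argument is a projective analogue of the use of conformal volume by Li and Yau \cite{LY}.

\begin{lem}\label{lem:spread}
If $R\leq cm$, then:
\begin{enumerate}
\item[(i)] $\int\ip ey^{2i}\dd\mu(y)\leq C(R/m)^i$ for every unit vector $e$ and $1\leq i\leq4$;
\item[(ii)] $\int\dist(y,W)^{-2}\dd\mu(y)\leq C$ for every linear subspace $W$ with $\dim W\leq2$;
\item[(iii)] $\|\int\varphi(y)Q_y\dd\mu(y)\|^2\leq CR^2m^{-2}\mu(\varphi^2)$ for every $\varphi\in L^2(\mu)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B$ be positive definite, and let $B_y$ be its compression to $T_y\M\oplus\R y$. The image of $\M$ under $y\mapsto B^{1/2}y/|B^{1/2}y|$ has geometric degree at most $s$, hence normalized volume at most $s$. Writing out the Jacobian and using $f\leq1$, we get
\begin{equation}\label{eq:proj}
\int\frac{(\det B_y)^{1/2}}{\ip{By}{y}^{(m+1)/2}}\dd\mu(y)\leq\frac sv=e^{R-1}.
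\end{equation}

(i) Take $B=I-\frac12ee^T$. Then $\det B_y\geq\frac12$, so $\int\exp(m\ip ey^2/4)\dd\mu\leq e^R$. The moment bounds follow from Markov's inequality.

(ii) Let $0<\tau\leq\frac14$, and let $B$ equal $\tau$ on $W$ and $1$ on $W^\perp$. Then $\det B_y\geq\tau^2$, and $\ip{By}y\leq2\tau$ whenever $\dist(y,W)^2\leq\tau$. Since $m\geq1/c$ is large,
\[
\mu\{\dist(y,W)^2\leq\tau\}\leq e^R\tau^{-1}(2\tau)^{(m+1)/2}\leq8e^R2^{-(m-5)/2}\tau^2\leq C\tau^2 .
\]
Integrating this tail bound gives (ii).

(iii) Take $B=I+A$ with $A$ symmetric and $\|A\|\leq\frac12$. For $|t|\leq\frac12$ we have $t-t^2\leq\log(1+t)\leq t$. So the logarithm of the integrand in \eqref{eq:proj} is at least
\[
\tfrac12\big(\ip A{P_y}+\ip{Ay}y-\|A\|^2\big)-\tfrac{m+1}2\ip{Ay}y\geq\tfrac m2\ip A{Q_y}-\tfrac18 .
\]
Using both $A$ and $-A$ gives $\int\exp(\frac m2|\ip A{Q_y}|)\dd\mu\leq2e^R$. Therefore $\int\ip A{Q_y}^2\dd\mu\leq CR^2/m^2$, and (iii) follows by Cauchy-Schwarz and duality.
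\end{proof}

\subsection{Intersecting with one hyperplane}

Write $g=g_m$ and
\[
Z_\varphi=\frac1v\int_{\M\cap g^\perp}\varphi f\dd\vol_{m-1},\qquad Z=Z_1 .
\]
Then $\E Z_\varphi=\mu(\varphi)$, and $0\leq Z\leq e^R$ because the section has geometric degree at most $s$.

\begin{lem}\label{lem:one}
There are universal constants $c_0,C_0$ such that, if $R\leq c_0m$, then:
\begin{enumerate}
\item[(a)] $\Var(Z_\varphi)\leq C_0R^2m^{-2}\mu(\varphi^2)$ for every $\varphi\in L^2(\mu)$;
\item[(b)] for every $x\in\M$,
\[
\E_x[(Z-1)^2]\leq\frac{C_0R^2}{m^2},\qquad \E_x[Z]\geq1-\frac{C_0}m-\frac{C_0R^2}{m^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The covariance kernel of $Z$ is typically of size $1/m$, which would be too large to iterate. We identify its leading term, whose integral is of size $R^2/m^2$ by Lemma \ref{lem:spread}(iii).

\step{Part I: A Gaussian expansion}
Put $w_y=|P_yg|/\E\chi_m$. Let $W$ be a subspace of dimension at most $3$, let $P_W$ be the projection on it, and let $\E^W$ denote expectation for $g$ standard Gaussian in $W^\perp$. We claim that
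\begin{align}
\E^W[w_y]&=1-\frac{\ip{P_y}{P_W}}{2m}+O(m^{-2}),\label{eq:g1}\\
\E^W[w_yw_z]&=1-\frac{\ip{P_y+P_z}{P_W}}{2m}+\frac{\ip{P_y}{P_z}}{2m^2}+O(m^{-2}).\label{eq:g2}
\end{align}
Write $|P_yg|^2=m(1+\alpha)$ and $|P_zg|^2=m(1+\beta)$. For all $\alpha,\beta\geq-1$,
\[
\sqrt{(1+\alpha)(1+\beta)}=1+\frac{\alpha+\beta}2-\frac{(\alpha-\beta)^2}8+(\text{a fixed cubic form})+O(\alpha^4+\beta^4).
\]
Here $\E^W\alpha=-\ip{P_y}{P_W}/m=O(1/m)$, and likewise for $\beta$. The joint cumulants of order $i=2,3,4$ of these Gaussian quadratic forms are $O(m^{1-i})$. So all third and fourth moments are $O(m^{-2})$. Compressing $P_y-P_z$ to $W^\perp$ changes its squared norm by $O(1)$, whence
\[
\E^W(\alpha-\beta)^2=\frac{2\|P_y-P_z\|^2}{m^2}+O(m^{-2})=\frac4m-\frac{4\ip{P_y}{P_z}}{m^2}+O(m^{-2}).
\]
The same expansion with $\beta=0$ gives
\[
\E^W|P_yg|=\sqrt m\Big(1-\frac{\ip{P_y}{P_W}}{2m}-\frac1{4m}+O(m^{-2})\Big),
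\]
and the case $W=\{0\}$ evaluates $\E\chi_m$. Dividing proves \eqref{eq:g1} and \eqref{eq:g2}.

\step{Part II: The covariance kernel}
To handle (a) and (b) together, let $x$ be either $0$ or a unit vector. Let $g$ be standard Gaussian in $x^\perp$, and put $\Pi=I-xx^T$. Square brackets around vectors denote their span. The Rice formulas for the first two moments \cite[Ch.~6]{AW} read
\[
\E^{[x]}Z_\varphi=\int\varphi\,q_1\dd\mu,\qquad \E^{[x]}Z_\varphi^2=\iint\varphi(y)\varphi(z)q_2(y,z)\dd\mu(y)\dd\mu(z),
\]
where
\[
q_1(y)=\frac{\E^{[x,y]}w_y}{\dist(y,[x])},\quad q_2(y,z)=\frac{\E^{[x,y,z]}(w_yw_z)}{D},\quad D=\dist(y,[x])\,\dist(z,[x,y]).
\]
The pairs with $D=0$ are negligible in every section because $m\geq3$. Put $\eta=|\ip yz|+|\ip xy|+|\ip xz|$. We claim that
\begin{equation}\label{eq:kernel}
q_2(y,z)-q_1(y)q_1(z)=\tfrac12\ip{\Pi Q_y\Pi}{\Pi Q_z\Pi}+O\Big(\frac{\eta^4+m^{-2}}D\Big).
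\end{equation}
If $\eta>\frac14$ this holds because every term is $O(1/D)$. So let $\eta\leq\frac14$. Let $y',z'$ be the unit vectors along $\Pi y,\Pi z$, and let $t=\ip{y'}{z'}$. Then
\[
D=\dist(y,[x])\,\dist(z,[x])\sqrt{1-t^2},\qquad t^2=\ip{\Pi y}z^2+O(\eta^4).
\]
The unit vector $u=(z'-ty')/\sqrt{1-t^2}$ spans the orthogonal complement of $[x,y]$ in $[x,y,z]$. Since $P_yy=0$, we have $P_yy'=O(\eta)$, and so $P_yu=P_y\Pi z+O(\eta^2)$. The same holds with $y$ and $z$ exchanged. Equations \eqref{eq:g1} and \eqref{eq:g2} now give
\begin{align*}
\frac{q_2(y,z)}{q_1(y)q_1(z)}&=1+\frac{\ip{\Pi y}z^2}2-\frac{|P_y\Pi z|^2+|P_z\Pi y|^2}{2m}+\frac{\ip{P_y}{P_z}}{2m^2}+O(\eta^4+m^{-2})\\
&=1+\tfrac12\ip{\Pi Q_y\Pi}{\Pi Q_z\Pi}+O(\eta^4+m^{-2}).
\end{align*}
The second line uses $\ip{P_y}{P_z}=\ip{\Pi P_y\Pi}{\Pi P_z\Pi}+O(1)$. Both $\ip{\Pi Q_y\Pi}{\Pi Q_z\Pi}$ and $q_1(y)q_1(z)-1$ are $O(\eta^2+1/m)$, so \eqref{eq:kernel} follows.

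\step{Part III: Integration}
Against $\varphi(y)\varphi(z)$, the main term of \eqref{eq:kernel} integrates to $\frac12\|\Pi(\int\varphi Q_y\dd\mu)\Pi\|^2$. This is bounded by Lemma \ref{lem:spread}(iii).

Let $x=0$. For each fixed $y$, the absolute value of the error term has $z$-integral $O(R^2/m^2)$, by Cauchy-Schwarz and Lemma \ref{lem:spread}(i),(ii). The error term is symmetric, so Schur's test proves (a).

Let $x\in\M$ and $\varphi=1$. Using Lemma \ref{lem:spread}(ii) twice gives $\iint D^{-2}\leq C$, so in the same way $Z$ has variance $O(R^2/m^2)$ under $\E^{[x]}$. By \eqref{eq:g1},
\[
q_1(y)\geq1-\frac Cm,\qquad |q_1(y)-1|\leq C\,\frac{\ip xy^2+1/m}{\dist(y,[x])}.
\]
Hence $1-C/m\leq\E^{[x]}Z\leq1+CR/m$.

Finally, $\PP_x$ has density $w_x$ with respect to this Gaussian law, and $w_x$ is distributed as $\chi_m/\E\chi_m$. It has variance $O(1/m)$, and $\E[w_x;w_x>2]\leq Ce^{-m/8}$ by Gaussian concentration. For $c_0\leq1/32$ we obtain
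\[
\E_x(Z-1)^2\leq2\,\E^{[x]}(Z-1)^2+Ce^{2R-m/8}\leq CR^2/m^2 .
\]
Also $\E_xZ=\E^{[x]}Z+\mathrm{Cov}(w_x,Z)\geq1-C/m-CRm^{-3/2}$. Since $2Rm^{-3/2}\leq1/m+R^2/m^2$, this proves (b).
\end{proof}

\subsection{Intersecting with many hyperplanes}

\begin{proof}(Of Theorem \ref{th:conc})
By Lemma \ref{lem:crofton}, $Y_j=v_j/v$ is a martingale as $j$ decreases from $m$. We have $0\leq Y_j\leq e^R$ and $R_j=R-\log Y_j\geq1$. Assume $d\geq4R/c_0$, and let $j>d$.

Suppose first that $R_j\leq c_0j$. We have $Y_jR_j\leq R\max(1,Y_j)$, because $t(R-\log t)$ increases on $(0,1]$. Lemma \ref{lem:one}(a), applied to $\M_j$, gives
\[
\Var(Y_{j-1}\mid\mathcal F_j)\leq C_0Y_j^2R_j^2/j^2\leq C_0R^2(1+Y_j^2)/j^2 .
\]
If instead $R_j>c_0j$, then $Y_j\leq e^{R-c_0j}$, and
\[
\Var(Y_{j-1}\mid\mathcal F_j)\leq e^RY_j\leq e^{-c_0j/2}\leq C/j^2 .
\]
Thus $1+\E Y_{j-1}^2\leq(1+CR^2/j^2)(1+\E Y_j^2)$. Put $a=CR^2(\frac1d-\frac1m)$. Since $\sum_{j=d+1}^mj^{-2}\leq\frac1d-\frac1m$, we conclude that $\E Y_d^2\leq2e^a-1\leq e^{2a}$.
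\end{proof}

\begin{proof}(Of Corollary \ref{cor:one})
The point would have law exactly $\mu$ if the law of $S$ were reweighted by $Y_d$. So the distance is at most $\frac12\E|Y_d-1|$. Apply Theorem \ref{th:conc} if $d\geq CR^2$. Otherwise the bound is trivial.
\end{proof}

\section{A spectral gap via concentration}\label{sec:gap}

\begin{thm}(Spectral gap on an arbitrary manifold)\label{th:gap}
There is a universal constant $C$ such that, for all $\M$ and $f$ as in Section \ref{sec:gibbs}, Algorithm \ref{alg} satisfies
\[
\mathrm{gap}\geq1-C\,\frac{(R+\log(m/d))^2}d .
\]
\end{thm}

\begin{proof}
We follow the variance of a test function along the measures $\mu_j$, as in the localization schemes of Chen and Eldan \cite{CE}. The main task is to keep $R_j$ small from every starting point.

Put $L=R+\log(m/d)$, $C_1=C_0+4$ and $\epsilon=C_0C_1^2L^2/d$. We may assume $\epsilon\leq1$ and $C_1L\leq c_0d$, since otherwise the claim is trivial. Let $Z^{(j)}=v_{j-1}/v_j$. Define events $G_j\in\mathcal F_j$ by letting $G_m$ be the sure event and
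\[
G_{j-1}=G_j\cap\{Z^{(j)}\geq\tfrac12\}\cap\{R_{j-1}\leq C_1L\}.
\]
On $G_j$, Lemma \ref{lem:one} applies to $\M_j$.

\step{Part I: $\PP_x(G_d^c)\leq5\epsilon$ for every $x\in\M$}
Let $\xi_j=Z^{(j)}-1$ on $G_j$, and $\xi_j=0$ elsewhere. By Lemma \ref{lem:one}(b), $\sum_j\E_x\xi_j^2\leq\epsilon$, and for every $i>d$,
\[
\sum_{j\geq i}\E_x[\xi_j\mid\mathcal F_j]\geq-C_0\log(m/d)-\epsilon .
\]
By the inequalities of Markov and Doob, outside an event of probability at most $5\epsilon$,
\[
\sum_j\xi_j^2\leq\tfrac14\qquad\text{and}\qquad\max_i\Big|\sum_{j\geq i}\big(\xi_j-\E_x[\xi_j\mid\mathcal F_j]\big)\Big|\leq1 .
\]
Suppose that these bounds hold and that $G_i$ occurs. Then $Z^{(j)}=1+\xi_j\geq\frac12$ for all $j\geq i$, and
\[
\log(v_{i-1}/v)\geq\sum_{j\geq i}(\xi_j-\xi_j^2)\geq-C_0\log(m/d)-3 .
\]
Hence $R_{i-1}\leq C_1L$, so $G_{i-1}$ occurs. By induction, $G_d$ occurs.

\step{Part II: The variance of a test function}
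Let $\mu(\varphi)=0$ and $\mu(\varphi^2)=1$. Under $\PP^*$, the increments $\Delta_j=\mu_{j-1}(\varphi)-\mu_j(\varphi)$ are martingale differences. Condition on $\mathcal F_j$, assume $G_j$, and put $\psi=\varphi-\mu_j(\varphi)$. In the notation of Lemma \ref{lem:one} for $\M_j$, we have $\Delta_j=Z_\psi/Z$, and $g_j$ has density $Z$ with respect to the Gaussian law.

Split according to whether $Z\geq\frac12$. When $Z<\frac12$ use Jensen's inequality $\Delta_j^2\leq\mu_{j-1}(\psi^2)$. Both parts of Lemma \ref{lem:one} then give
\[
\E^*[\Delta_j^2\mid\mathcal F_j]\leq2\Var(Z_\psi)+\int\psi(x)^2\,\PP_x(Z<\tfrac12)\dd\mu_j(x)\leq\frac{6C_0C_1^2L^2}{j^2}\,\mu_j(\psi^2).
\]
Moreover $\E^*\mu_j(\psi^2)\leq1$. On $G_d$ we have $\mu_d(\varphi)=\sum_j\Delta_j\mathbf 1_{G_j}$, a sum of orthogonal terms. On $G_d^c$ we use Jensen's inequality and Part I. Together,
\[
\E^*[\mu_d(\varphi)^2]\leq\sum_j\E^*[\Delta_j^2\mathbf 1_{G_j}]+\int\varphi(x)^2\,\PP_x(G_d^c)\dd\mu(x)\leq11\epsilon .
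\]
The theorem follows from \eqref{eq:gapdef}.
\end{proof}

\section{A sharp inequality for algebraic manifolds via Monge-Amp\`ere reweighting}\label{sec:alg}

Let $X\subset\mathbb{CP}^n$ be a projective variety of pure dimension $m$ and degree $s$, possibly singular or reducible. We consider two cases.
\begin{itemize}
\item \emph{Real case.} $X$ is defined over $\R$, and $\M=X_{\rm reg}\cap\mathbb{RP}^n$. Volumes are normalized as before, so $\vol_j(\mathbb{RP}^j)=1$.
\item \emph{Complex case.} $\M=X_{\rm reg}$. Dimensions, subspaces and Gaussians are complex, and $\vol_j=\omega_{FS}^j$ with $\vol_j(\mathbb{CP}^j)=1$. In the definition of $\PP_x$, the length of the projection is replaced by its square.
\end{itemize}
In both cases $S$ is a uniformly random projective subspace of codimension $m-d$, and Lemma \ref{lem:crofton} holds unchanged.

\begin{thm}(Busemann-Straus-Grinberg inequality on varieties)\label{th:sharp}
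Let $p=\frac{m+1}{d+1}$. In both cases, every measurable $f\geq0$ satisfies
\begin{equation}\label{eq:sharp}
\E\Big[\Big(\int_{\M\cap S}f\dd\vol_d\Big)^{m+1}\Big]\leq s^{m-d}\Big(\int_\M f^p\dd\vol_m\Big)^{d+1}.
\end{equation}
\end{thm}

\begin{cor}(Linear spaces have the smallest gap)\label{cor:complex}
In the complex case, Algorithm \ref{alg} for the uniform distribution has
\[
\mathrm{gap}\geq\frac{d}{d+1}\cdot\frac{m+1}m>\frac12 .
\]
The first inequality is an equality when $X$ is linear.
\end{cor}

\begin{cor}(Volume bound)\label{cor:vol}
In the real case, every Borel set $A\subset\M$ satisfies
\[
\vol_m(A)\leq s\,\PP(A\cap S\neq\emptyset)^{m/(m-d)}.
\]
\end{cor}

\begin{rem}
Equality holds in \eqref{eq:sharp} for $f=1$ on every complex variety, and on every union of $s$ real linear spaces. In these examples $\M$ and almost all its sections have volume $s$. So the constant is optimal for all $m$, $d$ and $s$.
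\end{rem}

The proof uses weights that have a bounded total on almost every section, yet are large in most directions at each point. They play the role of the visibility lemma in Guth's work \cite{Guth}. The use of Yau's theorem as a substitute for mass transport goes back to Gromov \cite{Gro}.

\begin{lem}(Monge-Amp\`ere weights)\label{lem:weights}
Let $X$ be irreducible and $\epsilon>0$. Let $\rho\geq0$ be continuous with compact support in $\M$, and $0<\int\rho\dd\vol_m<s$. There is a measurable weight $J(x,T)\geq0$, defined on $d$-planes $T\subset T_x\M$, such that:
\begin{enumerate}
\item[(i)] $\int_{\M\cap S}J(x,T_x(\M\cap S))\dd\vol_d\leq s+\epsilon$ for almost every $S$;
\item[(ii)] $\E_T[J(x,T)^{-m}]\leq\rho(x)^{-d}$ for almost every $x$ with $\rho(x)>0$, where $T$ is uniform.
\end{enumerate}
\end{lem}

We prove the lemma in Section \ref{sub:weights}, after deriving its consequences.

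\begin{proof}(Of Theorem \ref{th:sharp})
Suppose first that $X$ is irreducible, and that $f$ is continuous and compactly supported with $\int f^p=1$. Take $\rho=(1-\epsilon)sf^p$. By H\"older's inequality and (i),
\[
\Big(\int_{\M\cap S}f\Big)^{m+1}\leq(s+\epsilon)^m\int_{\M\cap S\cap\{f>0\}}f^{m+1}J^{-m}.
\]
By Lemma \ref{lem:crofton} and (ii), the last integral has expectation at most
\[
\int_{\{f>0\}}f^{m+1}\rho^{-d}=((1-\epsilon)s)^{-d},
\]
since $m+1-pd=p$. Let $\epsilon\to0$. General $f$ follows by approximation and Fatou's lemma.

Now let $X$ have components $X_i$ of degrees $s_i$. Each point of $\M$ lies on exactly one of them. In the real case, a component meeting $\M$ is therefore defined over $\R$. By the inequalities of Minkowski and H\"older, the $L^{m+1}$ norm of $\int_{\M\cap S}f$ is at most
\[
\sum_is_i^{1-1/p}\|f\|_{L^p(\M\cap X_i)}\leq s^{1-1/p}\|f\|_{L^p(\M)},
\]
which is \eqref{eq:sharp}.
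\end{proof}

\begin{proof}(Of Corollaries \ref{cor:complex} and \ref{cor:vol})
In the complex case almost every section has volume $s$. So $S$ is uniform under $\PP^*$, and \eqref{eq:sharp} says that $\|\mu_d(f)\|_{m+1}\leq\|f\|_{L^p(\mu)}$ for the uniform measures $\mu,\mu_d$. Insert $f=1+t\varphi$, with $\varphi$ bounded and of mean zero. The terms of order $t^2$ give
\[
\E[\mu_d(\varphi)^2]\leq\frac{p-1}m\,\mu(\varphi^2)=\frac{m-d}{m(d+1)}\,\mu(\varphi^2).
\]
By \eqref{eq:gapdef} this is the stated gap. On $\mathbb{CP}^m$, the function $|x_0|^2/|x|^2$ has law $\mathrm{Beta}(1,m)$, and $d+1$ times its average on a section has law $\mathrm{Beta}(d+1,m-d)$. Their variances give equality.

For Corollary \ref{cor:vol} put $V=\vol_d(A\cap S)$. H\"older's inequality gives $(\E V)^{m+1}\leq\PP(V>0)^m\,\E V^{m+1}$. Now use $\E V=\vol_m(A)$ and \eqref{eq:sharp} with $f=\mathbf 1_A$.
\end{proof}

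\subsection{Plurisubharmonic functions at real points}

In the real case we will put all the Monge-Amp\`ere mass on $\M$. The solution then has a corner along $\M$, and the shape of the corner defines the weights. This link between Monge-Amp\`ere densities on $\R^m$ and volumes of convex sets appears in work of Bedford and Taylor \cite{BT} on equilibrium measures.

We write $dd^c=\frac i\pi\partial\bar\partial$, and abbreviate plurisubharmonic to psh. We use the standard compactness theorem and Hartogs' lemma for psh functions. We also use that $(dd^cu)^m$ is local, and weakly continuous under locally uniform limits of continuous psh functions. See \cite{GZ} for these facts.

Let $\kappa_m$ be the volume of the unit ball of $\R^m$, and let $h_K$ be the support function of a compact convex set $K$. For a smooth convex function $h$ of $y=\im z$,
\begin{equation}\label{eq:realMA}
(dd^ch)^m=m!\,(2\pi)^{-m}\det D^2h(y)\dd x\dd y .
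\end{equation}
If $h-h_K$ is bounded, the image of $\nabla h$ lies between the interior of $K$ and $K$, so $\int\det D^2h=\Vol(K)$. Smoothing $h_K$ and using $m!\,\kappa_m\Vol(\mathbb{RP}^m)=(2\pi)^m$, we get
\begin{equation}\label{eq:model}
\big(dd^ch_K(\im z)\big)^m=\frac{\Vol(K)}{\kappa_m}\,\vol_m|_{\R^m}.
\end{equation}

\begin{lem}\label{lem:blow}
Let $U$ be continuous and psh near an open subset of $\R^m\subset\CC^m$, with $U(\bar z)=U(z)$. For almost every real $x$ there are $b\in\R^m$ and a compact convex set $K_x$ such that, as $r\downarrow0$,
\[
U_{x,r}(z):=\frac{U(x+rz)-U(x)}r-\ip b{\re z}\longrightarrow h_{K_x}(\im z)\quad\text{in }L^1_{\rm loc}(\CC^m),
\]
and $U_{x,r}\to0$ locally in measure on $\R^m$.
\end{lem}

\begin{proof}
We obtain an upper bound, deduce compactness, and identify the limit.

\step{Part I: A one-sided Lipschitz bound}
First let $w$ be a continuous subharmonic function of one variable $t$. Locally, $w$ is a harmonic function plus $\int\log|t-\zeta|\dd\nu(\zeta)$, with $\nu$ finite and compactly supported. Reflect the part of $\nu$ in the upper half-plane to the lower half-plane, and call the resulting potential $W$.

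On $\im t\geq0$, $W$ dominates the old potential and increases with $\im t$. On $\R$ the two agree. The holomorphic function $2\partial W$ maps the upper half-plane into the closed lower half-plane, so by Fatou's theorem it has a finite nontangential limit at almost every real $x$. At such an $x$, if $|t-x|\leq r$ and $\im t\geq0$, then
\[
W(t)\leq W(\re t+ir)\leq W(x)+O(r).
\]
The lower half-plane is treated in the same way. Hence $w(x+t)\leq w(x)+O(|t|)$ for almost every real $x$.

Apply this to the complexifications of real lines. By Fubini's theorem, for almost every $x\in\R^m$ there are $N$ and a compact set $E\subset\Sp^{m-1}$ of positive measure with
\[
U(x+t\xi)\leq U(x)+N|t|\qquad(\xi\in E,\ t\in\CC,\ |t|\leq1/N).
\]
We pass to all directions as in \cite{SW}. The Remez inequality \cite{BG} gives $\sup_{|z|\leq1}|F|\leq C_E^{\deg F}\sup_E|F|$ for homogeneous polynomials $F$ on $\CC^m$. By Cauchy's estimates, the polynomial hull of $\{t\xi:|t|\leq1,\ \xi\in E\}$ therefore contains a ball about $0$. A psh function on a ball obeys the maximum principle on polynomial hulls \cite[Thm.~4.3.4]{Hor}. Hence $U(x+z)\leq U(x)+O(|z|)$.

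\step{Part II: Compactness}
Let $E_N$ be the set of real $x$ with $U(x+z)\leq U(x)+N|z|$ for all $|z|\leq1/N$. These sets cover almost every real point, and $U|_{E_N}$ is locally Lipschitz. By the theorems of Lebesgue and Rademacher, almost every $x\in E_N$ is a density point of $E_N$ at which $U|_{E_N}$ has a derivative $b$. Fix such an $x$.

Then $U_{x,r}\to0$ uniformly on bounded parts of $(E_N-x)/r$, which proves the convergence in measure. There is a point of $E_N$ within $o(r)$ of $x+r\re z$, so $U_{x,r}(z)\leq N|\im z|+o(1)$ locally uniformly. Since $U_{x,r}(0)=0$, every sequence $r\to0$ has a subsequence along which $U_{x,r}$ converges in $L^1_{\rm loc}$. Any limit $\Psi$ is psh, is invariant under conjugation, and satisfies $\Psi\leq N|\im z|$. Hartogs' lemma gives $\Psi\geq0$ on $\R^m$, so $\Psi=0$ there.

\step{Part III: The limit}
For $\xi\in\Sp^{m-1}$, the distribution $(\partial_\xi^2+\partial_\tau^2)U(x'+i\tau\xi)$ is a positive measure in $(x',\tau)\in\R^m\times\R$. Differentiate it with respect to Lebesgue measure $\lambda$ on $\{\tau=0\}$. By the differentiation theorem for measures and Fubini's theorem, for almost every $x$ and almost every $\xi$ there is a number $a(x,\xi)$ with
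\begin{equation}\label{eq:slice}
(\partial_\xi^2+\partial_\tau^2)U_{x,r}(x'+i\tau\xi)\longrightarrow a(x,\xi)\,\lambda\quad\text{weakly.}
\end{equation}

Let $\Psi$ be a limit from Part II. By polar coordinates in $\im z$, a further subsequence converges to $\Psi$ in $L^1_{\rm loc}(\{\tau\neq0\})$ on the slice $\R^m+i\R\xi$, for almost every $\xi$. This convergence extends across $\tau=0$. Indeed, subharmonic functions satisfy the standard estimate
\[
\|w\|_{L^2(|t|<\ell)}\leq C_\ell\Big(\sup_{|t|<8\ell}w^++\|w\|_{L^1(|t-i\ell|<\ell/2)}\Big).
\]
Apply it on each line $x'+\CC\xi$ and use Cauchy-Schwarz. The strip $|\tau|<\delta$ then contributes $O(\sqrt\delta)$ to the local $L^1$ norms, uniformly along the subsequence.

We may therefore pass to the limit in \eqref{eq:slice}. For almost every real line, $\Psi(x'+t\xi)-\frac12a(x,\xi)|\im t|$ is harmonic on $\CC$. It is at most $N|t|$, hence affine. It vanishes on $\R$ and is even in $\im t$, hence zero. So
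\[
\Psi(x'+iy)=\tfrac12|y|\,a(x,y/|y|)\quad\text{almost everywhere,}
\]
whatever the subsequence. A psh function independent of $\re z$ is a convex function of $\im z$. Being also positively homogeneous, $\Psi$ is a support function.
\end{proof}

\subsection{Construction of the weights}\label{sub:weights}

We use three published theorems. In the first two, $(\tilde X,\omega)$ is a compact connected K\"ahler manifold of dimension $m$.
\begin{itemize}
\item (Yau \cite{Yau}) Every smooth positive volume form of mass $\int\omega^m$ equals $\beta^m$ for some K\"ahler form $\beta$ cohomologous to $\omega$.
\item (Vu \cite[Thm.~1.1]{Vu}) Let $\nu$ be a positive measure of mass $\int\omega^m$, with a bounded and compactly supported density on a smooth totally real $m$-dimensional submanifold. Then $(\omega+dd^cu)^m=\nu$ has a H\"older continuous $\omega$-psh solution. It is unique up to an additive constant.
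\item (Milman and Yehudayoff \cite[Thm.~1.3]{MY}) If $K\subset\R^m$ is a convex body and $K|T$ is its projection on a uniform $d$-plane $T$, then
\begin{equation}\label{eq:MY}
\E_T\big[(\Vol_d(K|T)/\kappa_d)^{-m}\big]\leq(\Vol_m(K)/\kappa_m)^{-d}.
\end{equation}
\end{itemize}

\begin{proof}(Of Lemma \ref{lem:weights})
Take a projective resolution $\pi:\tilde X\to X$ that is an isomorphism over $X_{\rm reg}$ \cite{Hir}, and regard $\M$ as a subset of $\tilde X$. Let $\omega_0$ be the Fubini-Study form of a projective embedding of $\tilde X$. In the real case take both maps to be defined over $\R$. Put $\omega=\pi^*\omega_{FS}+\delta\omega_0$. This form is K\"ahler, and $\int\omega^m\geq s$.

By Bertini's theorem, for almost every $S$ the preimage $Y$ of $S$ (of its complexification, in the real case) is a smooth compact $d$-dimensional submanifold dual to $\pi^*\omega_{FS}^{m-d}$. The exceptional $S$ lie in a proper algebraic subset of the Grassmannian, which is null in both cases. So for a small $\delta>0$ independent of $S$,
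\begin{equation}\label{eq:mass}
\int_Y\omega^d=\int_{\tilde X}\omega^d\wedge\pi^*\omega_{FS}^{m-d}\leq s+\epsilon .
\end{equation}

\step{Part I: The complex case}
By Yau's theorem there is a K\"ahler form $\beta$ cohomologous to $\omega$ with $\beta^m\geq\rho\,\vol_m$. Let $B_x$ be its Hermitian matrix relative to $\omega_{FS}$, so that $\det B_x\geq\rho(x)$. Put $J(x,T)=\det(B_x|_T)$. The integral in (i) is at most $\int_Y\beta^d=\int_Y\omega^d$, so (i) holds. The map $T\mapsto B_x^{1/2}T$ of the Grassmannian has Jacobian $(\det B_x)^d/\det(B_x|_T)^m$. This Jacobian has mean $1$, which proves (ii).

\step{Part II: The real case, property (ii)}
By Vu's theorem there is a continuous $\omega$-psh function $u$ whose Monge-Amp\`ere measure is a multiple of $\rho\,\vol_m$, with factor at least $1$. By uniqueness, $u$ is invariant under conjugation.

Cover $\M$, up to a null set, by countably many disjoint open sets $O_i$. Choose each inside a chart where conjugation is $z\mapsto\bar z$ and $\omega=dd^c\phi_i$ with $\phi_i$ smooth and invariant. Apply Lemma \ref{lem:blow} to $U^i=\phi_i+u$. This gives a Borel set $\M'\subset\bigcup O_i$ of full measure, and convex sets $K_x\subset T_x^*\M$ depending measurably on $x\in\M'$. Identify $T_x^*\M$ with $T_x\M$ by the metric of $\mathbb{RP}^n$, and put
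\[
J(x,T)=\Vol_d(K_x|T)/\kappa_d\quad(x\in\M'),\qquad J(x,T)=0\quad(x\notin\M').
\]

Fix $x\in\M'\cap O_i$, and make the coordinates orthonormal at $x$ by a real linear change. Write $h=h_{K_x}(\im z)$ and $U_r=U^i_{x,r}$. Choose $\delta_r\downarrow0$ so slowly that the sets $F_r=\{a\in\R^m:U_r(a)>-\delta_r\}$ fill every bounded set in measure.

By Hartogs' lemma, $\max(U_r,h-\delta_r)\to h$ locally uniformly. This maximum equals $U_r$ on a neighborhood of $F_r$. So its Monge-Amp\`ere measure is at least $(\rho(x)-o(1))\vol_m$ on bounded parts of $F_r$. Passing to the limit and using \eqref{eq:model} gives $\Vol(K_x)/\kappa_m\geq\rho(x)$. Now \eqref{eq:MY} proves (ii).

\step{Part III: The real case, property (i)}
Fix $Y$ as above and finitely many compact sets $A_i\subset O_i\cap Y$. Choose disjoint neighborhoods $N_i$ of them in $\tilde X$, relatively compact in their charts. Let $\theta_i$ be smooth, equal to $1$ near $A_i$ and to $-1$ near $\partial N_i$. Let $\chi_r$ be a radial mollifier at scale $r$, and put
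\[
\eta_r=r+\max_i\sup_{N_i}|U^i*\chi_r-U^i|\longrightarrow0 .
\]
Define $u_r=\max(u,\ U^i*\chi_r-\phi_i+\eta_r\theta_i)$ on $N_i$, and $u_r=u$ elsewhere. This function is continuous and $(1+C\eta_r)\omega$-psh, with $C$ independent of $r$. By Stokes' theorem its Monge-Amp\`ere mass on $Y$ is $(1+C\eta_r)^d\int_Y\omega^d$. On a fixed neighborhood $N_i'$ of $A_i$ the second entry of the maximum is the larger. Hence, by \eqref{eq:mass},
\begin{equation}\label{eq:upper}
\limsup_{r\to0}\sum_i\int_{Y\cap N_i'}\big(dd^c(U^i*\chi_r)\big)^d\leq s+\epsilon .
\end{equation}

Near $A_i$, parametrize $Y$ by a diffeomorphism $(x,y)\mapsto x+iy+O(|y|^2)$, where $x\in\M\cap Y$ and $y$ is a small vector in $T=T_x(\M\cap Y)$. Substitute $y=ry'$. For $x\in\M'$, Lemma \ref{lem:blow} shows that $U^i_{x,r}*\chi_1$ converges with all derivatives to $\tilde h=h_{K_x}(\im z)*\chi_1$. By \eqref{eq:realMA} in dimension $d$, the integrand of \eqref{eq:upper} in the variables $(x,y')$ therefore converges pointwise to
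\[
d!\,(2\pi)^{-d}\det D^2(\tilde h|_T)(y').
\]
The convex function $\tilde h|_T$ differs from $h_{K_x|T}$ by a bounded amount, so the determinant integrates over $T$ to $\Vol_d(K_x|T)$. The integrands are nonnegative, and Fatou's lemma gives $\sum_i\int_{A_i}J\dd\vol_d\leq s+\epsilon$. Exhausting the sets $O_i\cap Y$ by compact sets proves (i).
\end{proof}

\part{Examples}

\section{Collection-of-spheres example: the threshold is sharp}

We return to the test case of \cite{ME}. In $\Sp^{m+1}$ let $\M^i=\{y:\ip y{e_i}=t\}$ for $i=1,2$, where $e_1,e_2$ are orthonormal and $t^2=2r/m$. Take $f=1$. Each sphere has geometric degree $2$ and volume $2(1-t^2)^{m/2}$, so $R\to1+r$ as $m\to\infty$.

Let $U_i$ be the squared length of the projection of $e_i$ on the span of $S$. Then $\vol_d(\M^i\cap S)=2(1-t^2/U_i)_+^{d/2}$. As $m\to\infty$, the pair $(mU_1,mU_2)$ tends in law to a pair of independent $\chi^2_{d+2}$ variables $(W_1,W_2)$. Now put $r=a\sqrt d$ and let $d\to\infty$, with $m$ growing sufficiently fast. The normalized volumes $Y^i=\vol_d(\M^i\cap S)/\vol_m(\M^i)$ then have the same joint limit in law as
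\[
e^r(1-2r/W_i)_+^{d/2}\longrightarrow\exp(\sqrt2\,aN_i-a^2),
\]
where $N_1,N_2$ are independent standard normals. Thus $R^2/d\to a^2$, while $\liminf\Var(Y^1)\geq e^{2a^2}-1$ by Fatou's lemma. So Theorem \ref{th:conc} is sharp apart from the value of $C$.

For the sampler take $\M=\M^1\cup\M^2$ with the intersection removed, and $s=4$. The value of $R$ is unchanged. Testing \eqref{eq:gapdef} with $\varphi=\pm1$ on the two spheres gives
\[
\mathrm{gap}\leq2\,\E\frac{Y^1Y^2}{Y^1+Y^2}\leq2\,\E\min(Y^1,Y^2),
\]
where $0/0=0$. The $Y^i$ are uniformly integrable, since they and their limits have mean $1$. Bounding the minimum of the limits by their geometric mean gives $\limsup\mathrm{gap}\leq2e^{-a^2/2}$. So the gap can be arbitrarily small when $d$ is a small multiple of $R^2$. We do not claim that the dependence on $\log(m/d)$ in Theorem \ref{th:gap} is optimal.

\section{Random matrix application: conditioning on eigenvalues}

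Let $A(y)$ be a real symmetric $N\times N$ matrix that depends affinely on $y\in\Sp^n$. An example is the discretized stochastic Airy operator of \cite{ME}, with the norm of the noise held fixed. Prescribe distinct values $a_1,\dots,a_k$ for $k$ of its eigenvalues. Let $\M$ be the set where these values are attained, the $k$ eigenvalues are simple, and their gradients are independent.

A transversal intersection point of $\M$ with a great $k$-sphere is a nondegenerate solution of
\[
|y|^2=1,\qquad\det(A(y)-a_iI)=0\quad(1\leq i\leq k)
\]
in $k+1$ unknowns. By B\'ezout's theorem we may take $s=2N^k$. For any bounded target density, scaled so that $f\leq1$, Theorem \ref{th:gap} gives Algorithm \ref{alg} a spectral gap of at least $\frac12$ as soon as
\[
d\geq C\Big(1+\log\frac{2nN^k}{v}\Big)^2 .
\]
This holds whatever the curvature of the constraint manifold, and however many components it has.

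\end{document}
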